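\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\cA}{{\cal A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Learning of deterministic correlated patterns by spherical perceptrons: universality of incoherent Welch bound equality sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Teacher-student learning of a simple perceptron is analyzed for a fixed, non-random set of $p$ unit patterns in dimension $N$, with $p/N\to\alpha$. For spherical weights and $\alpha>1$, we prove that every Welch bound equality (WBE) sequence whose pairwise overlaps tend to zero, however slowly, has the mutual information and the teacher-student overlap that Shinzato and Kabashima predicted for Haar random patterns. This follows from a formula for all \emph{diffuse} pattern sets. These are the sets whose Gram matrix has bounded norm and generates, under products and extraction of diagonals, only matrices with small off-diagonal entries. Within this class the replica formula bounds the mutual information from above, and for $\alpha>1$ the WBE spectrum is the only maximizer. For binary weights the result is one-sided. For WBE sequences with vanishing overlaps and vanishing entries, and $1<\alpha\le1.12$, the posterior entropy is at least the replica value, which is numerically positive up to $\alpha\simeq1.101$.
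\end{abstract}

\section{Introduction}

Statistical mechanics predicts learning curves by averaging over a random ensemble of input patterns. For independently and identically distributed (i.i.d.) patterns, the predictions for the perceptron \cite{GT} are now theorems \cite{BKMMZ}. Shinzato and Kabashima \cite{SK}, building on \cite{K08}, treated correlated patterns by taking the singular vectors of the pattern matrix to be Haar distributed. Their replica formula depends only on the eigenvalue spectrum. They conjectured that the best spectrum is that of Welch bound equality (WBE) sequences \cite{Welch}, also called unit-norm tight frames.

The WBE sequences of signal design, however, are explicit. They are built from Hadamard matrices, conference matrices or unions of bases, and there is no ensemble to average over. The spectrum alone cannot determine their performance: an orthonormal basis listed twice is a WBE sequence, and its second copy teaches nothing. We therefore ask which individual pattern sets follow the predicted curve, and whether that curve remains optimal without the Haar assumption.

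Rigorous work on the replica formula has concerned random matrices. It covers matrices with a Gaussian factor \cite{MLKZ} and rotationally invariant linear models at high temperature \cite{LFSW}. A variational formula has been announced for the spherical perceptron with bi-orthogonally invariant disorder and a bounded continuous activation \cite{OAI}. For invariant ensembles, the performance of message passing and its dependence on the spectrum are studied in \cite{ZJVM,MXM}. A second line of work proves universality for deterministic or nearly deterministic matrices. It treats spectra of random subframes \cite{HGMZ}, iterative algorithms \cite{DLS,WZF,GJKP} and regularized least squares \cite{DSL}. The cited results on algorithms and least squares assume entries of size about $N^{-1/2}$, and do not give the mutual information or the Bayes-optimal overlap of a perceptron.

For spherical weights and $\alpha>1$, we show that vanishing pairwise overlaps suffice for a WBE sequence to have exactly the learning curve of \cite{SK} (theorem \ref{thm:wbe}). No randomness and no rate of decay are needed. This follows from a formula for all pattern sets that are diffuse in the sense of section \ref{sec2} (theorem \ref{thm:main}). The formula also proves the optimality conjecture for the mutual information within that class. For binary weights, and WBE sequences whose entries also vanish, we prove one-sided bounds that match the replica prediction (theorem \ref{thm:bin}). The entropy bound there is for $1<\alpha\le1.12$.

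The proof uses the adaptive Thouless-Anderson-Palmer, or expectation propagation, iteration \cite{OW,Minka,MP,SRF}. The log-determinant functional below is an averaged form of its free energy. We integrate the performance of the iteration along two different paths, in the spirit of the area arguments of \cite{MMU,DAM,RP}. The main new ingredient is lemma \ref{lem:word}, a form of freeness over the diagonal \cite{ACDGM} (see also \cite{AF}). It holds between deterministic matrices and diagonal matrices that depend on a Gaussian vector in an arbitrary Lipschitz way. Normal approximation then follows by the method of \cite{Chat,NP}.

Section \ref{sec2} defines the model. Section \ref{sec3} states and proves the general formula. Section \ref{sec4} applies it to Haar patterns and WBE sequences, and treats binary weights. Section \ref{sec5} lists what remains open.

\section{Model definition}\label{sec2}

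Let $X$ be a deterministic $p\times N$ matrix with unit rows $x_1^\T,\dots,x_p^\T$, and let $C=XX^\T$. We consider sequences of such matrices with $N\to\infty$ and $p/N\to\alpha\in(0,\infty)$. The teacher $w$ is uniform on the sphere of radius $\sqrt N$ (spherical weights) or on $\{\pm1\}^N$ (binary weights). It returns the labels
\[
y_\mu=\sgn z_\mu,\qquad z=Xw .
\]
Performance is measured by
\[
\Phi_N=\frac1N I(w;y)=\frac1N\Ent(y),\qquad q_N=\frac1N\E\,\bigl|\E[w|y]\bigr|^2 ,
\]
where $\Ent$ is the Shannon entropy. As in \cite{SK}, $\Phi_N$ is the average free energy, and $q_N$ is the mean overlap between the teacher and a student drawn from the posterior. Here the average is over the teacher only.

A sequence of matrices of size of order $n$, possibly random, is \emph{bounded} if the operator norms are bounded by a deterministic constant. We call a bounded sequence \emph{spread} if
\[
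\E\sum_{\mu,\nu}A_{\mu\nu}^4=o(n).
\]
A bounded deterministic sequence whose largest entry tends to zero is spread. A matrix or vector is \emph{negligible} if the expected sum of its squared entries is $o(n)$. Bounded negligible matrices are spread, and the diagonal of a spread matrix is negligible. We write $\Delta A$ for the diagonal part of $A$.

We use three classes of patterns.
\begin{enumerate}
\item The patterns are \emph{diffuse} if $C$ is bounded and $A-\Delta A$ is spread for every fixed expression $A$ formed from $I$ and $C$ by sums, products and $\Delta$.
\item They are \emph{homogeneous} if $C$ is bounded and $C^k-(p^{-1}\tr C^k)I$ is spread for every $k$.
\item They form an \emph{incoherent WBE sequence} if
\begin{equation}\label{wbe}
X^\T X=\frac pN I,\qquad \frac1p\sum_{\mu\ne\nu}(x_\mu^\T x_\nu)^4\to0 .
\end{equation}
Given the first condition, the second holds whenever $\max_{\mu\neq\nu}|x_\mu^\T x_\nu|\to0$.
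\end{enumerate}
Each class contains the next. For homogeneous patterns, every expression in the first definition is a polynomial in $C$ with bounded coefficients, up to a negligible matrix. For WBE sequences, $C^k=(p/N)^{k-1}C$.

\section{Analytical scheme}\label{sec3}

\subsection{Expression for the free energy}

Let $Dx$ be the standard Gaussian measure and $H(u)=\int_u^\infty Dx$. For $V\in(0,1]$ put $\sigma^2=1/V-1$, and define
\begin{gather*}
\psi(u)=\frac{e^{-u^2}}{2\pi H(u)H(-u)},\qquad r(V)=\int Dx\,\psi(\sigma x),\\
h(V)=-2\int Dx\,H(\sigma x)\log H(\sigma x),\\
b(V)=\frac{r(V)}{V(1-r(V))},\qquad L(V)=h(V)-\frac12\log\bigl(1+b(V)V\bigr).
\end{gather*}
Let ${\cal N}_V$ be the law of a centered Gaussian pair $(z,\omega)$ in which $\omega$ and $z-\omega$ are independent, with variances $1-V$ and $V$. Under this law, $h(V)=\Ent(\sgn z\,|\,\omega)$. The least mean squared error of $z$ given $\omega$ and $\sgn z$ is $V(1-r(V))$.

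For $V\in(0,1]^p$ define
\begin{equation}\label{U}
U(V)=\frac12\log\det\Bigl(I+\sum_\mu b(V_\mu)x_\mu x_\mu^\T\Bigr)+\sum_\mu L(V_\mu).
\end{equation}

\begin{theorem}\label{thm:main}
For every $X$ with unit rows, the equations
\begin{equation}\label{cavity}
V_\mu=x_\mu^\T\Bigl(I+\sum_{\nu\ne\mu}b(V_\nu)x_\nu x_\nu^\T\Bigr)^{-1}x_\mu\qquad(\mu=1,\dots,p)
\end{equation}
have a unique solution $V^*\in(0,1]^p$, and $V^*$ minimizes $U$. For spherical weights and diffuse patterns,
\[
\Phi_N-\frac1NU(V^*)\to0,\qquad q_N-\frac1N\sum_\mu r(V_\mu^*)\to0 .
\]
\end{theorem}

The rest of this section proves the theorem. We use the following standard facts.

Let $w_s=\sqrt s\,w+\xi$, where $\xi$ is standard Gaussian and independent of $w$ and of a side information $Y$. Let $\mmse(s)=\E\tr\Cov(w|w_s,Y)$. If $w$ has all moments, then \cite{GSV,PP}
\begin{equation}\label{immse}
\frac{d}{ds}I(w;w_s|Y)=\frac12\mmse(s),\qquad \mmse'(s)=-\E\tr\bigl[\Cov(w|w_s,Y)^2\bigr].
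\end{equation}
In one dimension this gives $(1/\mmse)'\ge1$.

Let $G,G'$ be independent standard Gaussian vectors, and put $G_\tau=\tau G+\sqrt{1-\tau^2}\,G'$. For Lipschitz $C^1$ functions $F,F'$, and an absolute constant $c$, we have \cite{NP,Pisier}
\begin{gather}
\Cov(F(G),F'(G))=\int_0^1\E\,\nabla F(G_\tau)^\T\nabla F'(G)\,d\tau,\label{covid}\\
\E(F-\E F)^4\le c\,\E|\nabla F|^4 .\label{poinc}
\end{gather}
Below, $c$ denotes positive constants that do not depend on the size of the system.

\subsection{The fixed point}

For $0\le t\le1$ put $b_t(V)=tr(V)/[V(1-tr(V))]$, so that $b_1=b$. Let $\kappa=2-4/\pi$ and $\epsilon_r=d\log r/d\log V$.

\begin{lemma}\label{lem:scalar}
We have $h'=r/(2V)$ and
\begin{equation}\label{scalar}
r\le\frac{2}{\pi\sqrt{1+\kappa\sigma^2}},\qquad
1-\frac2\pi\le\frac{\kappa(1+\sigma^2)}{2(1+\kappa\sigma^2)}\le\epsilon_r\le1-r .
\end{equation}
In particular $r$ is strictly increasing, and $-2/\pi\le d\log b_t/d\log V\le0$ for $t>0$.
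\end{lemma}

\begin{proof}
Observe a standard Gaussian $z$ at signal-to-noise ratio $\sigma^2$. The error is $V$ without its sign and $v=V(1-r)$ with it. By (\ref{immse}), $-dh/d\sigma^2=(V-v)/2$, which is $h'=r/(2V)$. Also $b=1/v-1-\sigma^2$ is non-decreasing in $\sigma^2$. Since
\[
\frac{d\log b_t}{d\log V}=-1+\frac{\epsilon_r}{1-tr},
\]
this gives $\epsilon_r\le1-r$.

Owen's identity \cite{Owen} reads $H(u)H(-u)=\pi^{-1}\int_0^1e^{-u^2(1+x^2)/2}(1+x^2)^{-1}dx$. Hence
\[
\frac1{\psi(u)}=2\int_0^1\frac{e^{u^2(1-x^2)/2}}{1+x^2}\,dx .
\]
So $-\log\psi$ is convex in $u^2$, with slope $\kappa/2$ at zero. It follows that $\psi\le(2/\pi)e^{-\kappa u^2/2}$, which bounds $r$, and that $-u\psi'/\psi\ge\kappa u^2$.

Let $a$ be the mean of $-u\psi'/\psi$ under the law proportional to $\psi(u)e^{-u^2/2\sigma^2}du$. Integration by parts shows that $u^2$ has mean $\sigma^2(1-a)$ under this law. Thus $a\ge\kappa\sigma^2/(1+\kappa\sigma^2)$. Differentiating $r$ gives $\epsilon_r=(1+\sigma^2)a/(2\sigma^2)$, and the lower bound follows.
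\end{proof}

We need (\ref{cavity}) in the presence of side information $s\ge0$, when only a fraction $t$ of the labels is shown. For $V\in(0,1]^p$ put $B=\diag(b_t(V_\mu))$ and
\begin{equation}\label{map}
V'_\mu=x_\mu^\T\Bigl((1+s)I+\sum_{\nu\ne\mu}B_\nu x_\nu x_\nu^\T\Bigr)^{-1}x_\mu .
\end{equation}
Write $Q=((1+s)I+X^\T BX)^{-1}$ and $R=XQX^\T$. The Sherman-Morrison formula gives
\begin{equation}\label{sm}
R_{\mu\mu}=\frac{V'_\mu}{1+B_\mu V'_\mu}.
\end{equation}

If $1+s$ and all $B_\nu$ change by factors in $[e^{-\delta},e^\delta]$, then so does $V'_\mu$. By lemma \ref{lem:scalar}, the map (\ref{map}) is therefore a contraction with constant $2/\pi$ for the maximum norm of $\log V$. It has a unique fixed point $V(t,s)$, and $V^*=V(1,0)$.

Start the iteration at $V_\mu=1/(1+s)$. The first step changes $\log V$ by an amount bounded in terms of $s$ and $\|C\|$. Hence, for bounded $C$, all iterates lie in $[c,1/(1+s)]^p$ and converge at a rate independent of $N$. The contraction property also shows that the fixed point is Lipschitz in $t$, and that $\log V(t,s)$ is Lipschitz in $s$ uniformly in $N$.

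Let $\Psi(t,s)$ be the value at the fixed point of
\[
\frac12\log\det\Bigl(I+\frac{X^\T BX}{1+s}\Bigr)+\sum_\mu\Bigl[t\,h(V_\mu)-\frac12\log(1+B_\mu V_\mu)\Bigr].
\]
Regard $B$ and $V$ as independent variables. At the fixed point the expression is stationary in $B$, by (\ref{sm}). It is stationary in $V$ because $B_\mu V_\mu/(1+B_\mu V_\mu)=tr(V_\mu)$. Therefore
\begin{equation}\label{envelope}
\partial_t\Psi=\sum_\mu h(V_\mu(t,s)),\qquad \partial_s\Psi=\frac12\tr\Bigl(Q-\frac{I}{1+s}\Bigr)\le0,\qquad \Psi(0,s)=0 ,
\end{equation}
and $\Psi(1,0)=U(V^*)$.

We now show that $V^*$ minimizes $U$. The function $\log\det(I+BC)$ is convex in the variables $\log B_\mu$, as its expansion in principal minors shows. Its gradient at the fixed point has components $B_\mu R_{\mu\mu}=r(V^*_\mu)$. On the other hand $dL=-\frac12r\,d\log b$. Since $r$ increases and $b$ does not,
\[
L(V_\mu)-L(V_\mu^*)\ge-\frac12r(V_\mu^*)\log\frac{b(V_\mu)}{b(V_\mu^*)} .
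\]
Adding these inequalities to the tangent bound for the determinant gives $U(V)\ge U(V^*)$.

\subsection{Products of spread and diagonal matrices}

Let $G$ be a standard Gaussian vector of any dimension. We consider two types of $n\times n$ matrices.
\begin{itemize}
\item An \emph{M-letter} is a deterministic spread matrix.
\item A \emph{D-letter} is a bounded matrix $\diag(d(G))$, where $d$ is $C^1$ with a bounded Jacobian matrix and $\E d$ is negligible.
\end{itemize}
A \emph{word} is a product of a fixed positive number of letters whose types alternate. No independence between the letters is assumed.

\begin{lemma}\label{lem:word}
(a) A word that contains an M-letter is spread.

(b) A word that begins or ends with a D-letter has negligible expectation.
\end{lemma}

\begin{proof}
We use induction on the length. Words of length one satisfy both claims by definition. The symbol $\circ$ denotes the entrywise product.

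(b) After transposing if necessary, the word is $DZ$, where $Z$ begins with an M-letter. For each D-letter $D_j$ of $Z$ write $Z=P_jD_jP'_j$. By induction $P_j$ is spread. Let $J$ and $J_j$ be the Jacobians of the diagonals of $D$ and $D_j$, and put $\Gamma_j=J(G_\tau)J_j(G)^\T$. Applying (\ref{covid}) to each entry gives
\[
\E[DZ]=(\E D)(\E Z)+\sum_j\int_0^1\E\bigl[(P_j\circ\Gamma_j)P'_j\bigr]d\tau .
\]
The first term is negligible. Since $\Gamma_j$ is bounded, the fourth powers of its entries sum to at most $cn$. The Cauchy-Schwarz inequality then gives
\[
\E\|P_j\circ\Gamma_j\|_F^2\le\Bigl(cn\,\E\sum_{\mu,\nu}(P_j)_{\mu\nu}^4\Bigr)^{1/2}=o(n),
\]
uniformly in $\tau$. As $P'_j$ is bounded, the other terms are negligible too.

(a) Multiplication by a bounded diagonal matrix preserves spreadness. We may thus assume that the word is $W=MW'$, where $W'$ begins with a D-letter. By (b), $\E W=M\,\E W'$ is negligible, hence spread.

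Write $W=P_jD_jP_j'$ as before. Each $P_j$ is spread by induction, and
\[
|\nabla W_{\mu\nu}|^2\le c\sum_j\bigl[(P_j\circ P_j)(P'_j\circ P'_j)\bigr]_{\mu\nu}.
\]
The matrix $P'_j\circ P'_j$ has bounded row and column sums, so it is bounded. By (\ref{poinc}),
\[
\E\sum_{\mu,\nu}(W-\E W)_{\mu\nu}^4\le c\sum_j\E\|P_j\circ P_j\|_F^2=o(n).\qedhere
\]
\end{proof}

\subsection{Gaussian equivalence}

A \emph{diffuse algebra} $\cA$ is a set of bounded sequences of deterministic $n\times n$ matrices with the following properties. It contains the bounded multiples of $I$. It is closed under sums, products, transposition, $\Delta$ and uniform limits in operator norm. Finally, $A-\Delta A$ is spread for all $A\in\cA$. Uniform limits preserve spreadness, so the Gram matrix of diffuse patterns generates a diffuse algebra.

A \emph{profile} is a family of vectors $(\theta_\mu)_{\mu\le n}$ of fixed dimension, each component of which is the diagonal of a member of $\cA$. By polynomial approximation, a continuous function of a profile is a profile, and a continuous function of a symmetric member of $\cA$ belongs to $\cA$. Continuity is always understood on a compact set containing the values in question.

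We construct finitely many random vectors $e^j\in\mR^n$, called \emph{sources}. Alongside them we construct a \emph{model} $\bar e^j$. It is centered, jointly Gaussian and independent between sites $\mu$, and its site covariances form a profile.
\begin{enumerate}
\item The first sources, called \emph{seeds}, are independent standard Gaussian vectors. Their model has the same law.
\item A \emph{field} is a sum $\zeta=\sum_jA_je^j$ with $A_j\in\cA$, where $\Delta A_j=0$ unless $e^j$ is a seed. Its model is $\bar\zeta=\sum_jA_j\bar e^j$.
\item Given a finite list $\zeta$ of fields and a profile $\theta$, we may add the source $e_\mu=f(\zeta_\mu;\theta_\mu)$. We require that $\Cov\bar\zeta_\mu\ge cI$, that $f(x;\theta)$ grows at most linearly in $x$, and that $f$ is continuous off finitely many fixed hyperplanes in $x$. We also require
\begin{equation}\label{orth}
\E f(\bar\zeta_\mu;\theta_\mu)=0,\qquad \E\,\bar\zeta_\mu f(\bar\zeta_\mu;\theta_\mu)=0 .
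\end{equation}
In the model, $\bar e$ is independent of the seeds. For any non-seed source $e'=f'(\zeta';\theta')$, including $e$ itself, we set $\E\bar e_\mu\bar e'_\mu=\E f(\bar\zeta_\mu;\theta_\mu)f'(\bar\zeta'_\mu;\theta'_\mu)$.
\end{enumerate}

\begin{proposition}\label{prop:se}
In any such system the following hold.

(a) For every finite list of fields, $n^{-1}\sum_\mu W_2(\zeta_\mu,\bar\zeta_\mu)^2\to0$, where $W_2$ is the quadratic Wasserstein distance between the laws.

(b) For every bounded deterministic $A$, $\E\,(e^j)^\T Ae^l=\E\,(\bar e^j)^\T A\bar e^l+o(n)$.
\end{proposition}

We use (a) in the form
\begin{equation}\label{test}
\frac1n\sum_\mu\bigl|\E F(\zeta_\mu;\theta_\mu)-\E F(\bar\zeta_\mu;\theta_\mu)\bigr|\to0 .
\end{equation}
This holds for continuous $F$ of at most quadratic growth. Discontinuities on fixed hyperplanes are allowed when $\Cov\bar\zeta_\mu\ge cI$. To see it, choose $\mu$ uniformly, couple $\zeta_\mu$ and $\bar\zeta_\mu$ optimally, and pass to a subsequence that converges in law.

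\begin{proof}
Suppose first that every $f$ has bounded, jointly continuous first and second derivatives in $x$. Gaussian integration by parts turns the second condition in (\ref{orth}) into $\E\nabla f(\bar\zeta_\mu;\theta_\mu)=0$. All sources and fields then have bounded Jacobians with respect to the vector $G$ of seeds.

Give the seeds depth zero, a field the largest depth of its sources, and a new source one more than the largest depth of its fields. At depth zero the claims are exact. Assume (a) for fields of depth less than $k$ in all systems, and consider a system of depth $k$.

Fix $\tau$, and evaluate the system at both $G$ and $G_\tau$. The two copies together form a system of the same depth, with seeds $(G,G')$. The model of each copy has the original law.

\emph{Step 1: multiplying words.} Call $\diag(F(\zeta_\mu;\theta_\mu))$ \emph{local} if $\zeta$ is a list of fields of depth less than $k$ in the doubled system, and $F$ and $\nabla_xF$ are bounded and continuous. Products of local matrices are local. From now on, D-letters are local matrices with negligible mean, and M-letters are members of $\cA$ with zero diagonal. The symbol $E$ stands for any diagonal member of $\cA$.

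By (\ref{test}) at lower depth, every local matrix is $E$ plus a D-letter. Every member of $\cA$ is $E$ plus an M-letter. So a product of two letters of the same type is $E$ plus a letter of that type. Multiplication by $E$ preserves the type of a letter. We obtain the following rule.
\begin{quote}
$(*)$ A product $WW'$ of words equals $E$ plus a finite sum of words. Each of these begins with the same type as $W$, or ends with the same type as $W'$.
\end{quote}
This is clear if the two letters at the junction have different types. Otherwise, replace their product by $E$ plus a letter. The letter yields a word with the same end types. The term $E$ yields a product of two shorter words, or one word that retains an end of $W$ or $W'$, or $E$ alone. Induction on the length proves $(*)$.

\emph{Step 2: Jacobians.} Each matrix $\diag(\partial_af(\zeta_\mu;\theta_\mu))$ is a D-letter, by (\ref{test}) at lower depth. Consider Jacobians with respect to one seed. The chain rule shows recursively that
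\begin{itemize}
\item the Jacobian of a non-seed source is a sum of words beginning with a D-letter;
\item the Jacobian of a field is $E$ plus a sum of words beginning with an M-letter.
\end{itemize}
The second statement uses $\Delta A_j=0$ for the non-seed sources.

\emph{Step 3: covariances.} The means of the sources are negligible, by (\ref{orth}) and (a) at lower depth. The covariance of a non-seed source with a seed is the mean of its Jacobian. It is negligible by lemma \ref{lem:word}(b).

For two non-seed sources, (\ref{covid}) expresses $\Cov(e,e')$ through the matrices $\E J_e(G_\tau)J_{e'}(G)^\T$. By $(*)$ and lemma \ref{lem:word}(b), each of these is diagonal up to a negligible matrix. By bounded convergence in $\tau$, so is $\Cov(e,e')$. Its diagonal entries are bounded, and (\ref{test}) at lower depth identifies them. Thus the covariance matrices of the sources differ from those of the model by negligible matrices.

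This proves (b). It also shows that the means of the fields are negligible, and that the sequence $\Cov\zeta_\mu-\Cov\bar\zeta_\mu$ is negligible.

\emph{Step 4: normality.} Let $\chi$ be a fixed linear combination of the given fields, and let $J_\chi$ be its Jacobian with respect to $G$. Put
\[
\varphi_\mu(u)=\E e^{{\rm i}u(\chi_\mu-\E\chi_\mu)},\qquad
T_\mu=\int_0^1\bigl(J_\chi(G_\tau)J_\chi(G)^\T\bigr)_{\mu\mu}d\tau .
\]
By (\ref{covid}), $\E T_\mu$ is the variance of $\chi_\mu$, and $\varphi_\mu'(u)=-u\,\E[T_\mu e^{{\rm i}u(\chi_\mu-\E\chi_\mu)}]$. Hence
\[
\bigl|\varphi_\mu(1)-e^{-\E T_\mu/2}\bigr|\le\E|T_\mu-\E T_\mu| .
\]
By step 2 and $(*)$, the matrix inside $T_\mu$ is $E$ plus words that contain an M-letter. These are spread by lemma \ref{lem:word}(a), so their diagonals are negligible. The right-hand side therefore tends to zero on average over $\mu$.

The centered coordinates of the fields have bounded fourth moments, by (\ref{poinc}). Laws with such a bound form a $W_2$-compact set, on which $W_2$-convergence is equivalent to pointwise convergence of characteristic functions. Together with step 3, this proves (a).

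\emph{Step 5: removing smoothness.} We claim that any system can be approximated by smooth systems with the same matrices. The sources are to be close in $\limsup n^{-1}\E|\cdot|^2$, and the model covariances uniformly close. Statements (a) and (b) pass to such limits, because the matrices are bounded.

Suppose the claim holds before the source $f(\zeta;\theta)$ is added. Cut $f$ off near the hyperplanes and near infinity, and mollify it. The resulting $\tilde f$ is as close to $f$ as we wish in Gaussian $L^2$ norm, uniformly over $\theta$ and over a compact set of non-singular covariances. By (\ref{test}) for the earlier fields, $\tilde f(\zeta;\theta)$ is close to $f(\zeta;\theta)$.

Now approximate the earlier system with an error much smaller than the inverse Lipschitz constant of $\tilde f$. Subtract from $\tilde f$ its projection on the affine functions in the approximating model. The coefficients of this projection are small and form a profile, and (\ref{orth}) is restored. This proves the claim.
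\end{proof}

\subsection{The estimator}\label{sec:est}

Let $g$ be a standard Gaussian vector independent of everything else. Show the labels in the set $S=\{\mu:H(g_\mu)<t\}$, so that each is shown with probability $t$.

Consider first one site, with $(z,\omega)\sim{\cal N}_V$ independent of $g$. Let $\hat z$ be the conditional mean of $z$ given $\omega$ and, if it is shown, the label. Its error is $v=V(1-tr(V))$, and $1/v-1/V=b_t(V)$. Define
\begin{equation}\label{msg}
u=\frac{\hat z}{v}-\frac{\omega}{V}=b_t(V)z+e,\qquad e=\frac{\hat z-z}{v}-\frac{\omega-z}{V}.
\end{equation}
The quantity $u$ can be computed from the data. The orthogonality properties of conditional means give
\begin{equation}\label{eorth}
\E[e|g]=0,\qquad\E ez=\E e\omega=0,\qquad \E e^2=b_t(V).
\end{equation}
As a function of $(z,\omega,g;V)$, $e$ has linear growth and is continuous off two fixed hyperplanes. It is therefore an admissible source.

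Any predictor $\omega$ with this law bounds the entropy of the labels. Let $Y$ be side information, and let $\omega$ be a function of $(Y,S,y_S)$. Suppose that $(z,\omega,g)$ is a list of fields whose model at site $\mu$ is ${\cal N}_{V_\mu}\otimes N(0,1)$, with $V_\mu$ bounded away from $0$ and $1$. Then, for $0<t<1$,
\begin{equation}\label{coding}
\frac d{dt}\Ent(y_S|S,Y)=\sum_\mu\Ent(y_\mu|y_{S\setminus\mu},S\setminus\mu,Y)\le\sum_\mu h(V_\mu)+o(p).
\end{equation}
To see this, condition on $\mu\notin S$. The $\mu$th conditional entropy is at most
\[
-\frac1{1-t}\,\E\,{\bf 1}_{\mu\notin S}\log\Bigl[(1-\delta)H\bigl(-y_\mu\omega_\mu/\sqrt{V_\mu}\bigr)+\frac\delta2\Bigr].
\]
In the model this is at most $h(V_\mu)-\log(1-\delta)$. Apply (\ref{test}) and let $\delta\to0$.

We now take spherical weights and diffuse patterns. Replacing the teacher by a standard Gaussian vector leaves $\Ent(y)$ unchanged, and multiplies $q_N$ by a factor that tends to one. For a Gaussian teacher, $\Ent(y)$ and $\E|\E[w|y]|^2$ depend on $X$ only through $C$. So do (\ref{map}) and $\Psi$. We may therefore assume that $X=C^{1/2}$ and $w\in\mR^p$. Then $X$ belongs to the algebra $\cA$ generated by $C$.

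Fix $s>0$ and $0<t\le1$, and take $Y=w_s$. The seeds are $w$, $\xi$ and $g$. Start from $\omega=\sqrt s\,Xw_s/(1+s)$ and $V_\mu=1/(1+s)$. Given $(\omega,V)$, form $u$ site by site from (\ref{msg}), define $V'$ by (\ref{map}), and put
\[
\omega'=(I+B\diag V')\bigl[\sqrt s\,XQw_s+(R-\Delta R)u\bigr],\qquad
\hat w=Q(\sqrt s\,w_s+X^\T u).
\]
All matrices here belong to $\cA$, and $V'$ is a profile by (\ref{sm}). We have $u=BXw+e$, and the coefficient of $e$ in $\omega'$ has zero diagonal. Hence $\omega'$ is a field.

In the model, $\bar e\sim N(0,B)$ is independent of the seeds. The model is thus an ordinary Gaussian linear regression. By the Sherman-Morrison formula, $\bar\omega'_\mu$ is the posterior mean of $z_\mu$ given $w_s$ and $(\bar u_\nu)_{\nu\ne\mu}$, and its error is $V'_\mu$. Therefore the model of $(z_\mu,\omega'_\mu,g_\mu)$ is ${\cal N}_{V'_\mu}\otimes N(0,1)$. This law is non-singular because $c\le V'_\mu\le1/(1+s)$, so the step can be repeated any fixed number of times.

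Moreover $\hat w-w=Q(\sqrt s\,\xi-w+X^\T e)$. Proposition \ref{prop:se}(b) gives $\E|\hat w-w|^2=\tr Q+o(p)$.

Let first $N$, and then the number of steps, tend to infinity. The iterates of (\ref{map}) converge uniformly in $N$. Hence (\ref{coding}) and (\ref{envelope}) give
\begin{align}
\frac d{dt}\Ent(y_S|S,w_s)&\le\partial_t\Psi(t,s)+o(p)\qquad(0<t<1),\label{up}\\
\frac12\Bigl(\mmse(s)-\frac p{1+s}\Bigr)&\le\partial_s\Psi(1,s)+o(p).\label{down}
\end{align}
Here $\mmse(s)$ is the error of $w$ given $w_s$ and all the labels.

\subsection{Completion of the proof of theorem \ref{thm:main}}

Put ${\cal E}(s)=\Ent(y|w_s)$. All terms in (\ref{up}) and (\ref{down}) are $O(p)$ uniformly, so both inequalities can be integrated over bounded intervals by Fatou's lemma.

Integrating (\ref{up}) over $t$ gives ${\cal E}(s)\le\Psi(1,s)+o(p)$ for $s>0$. This extends to $s=0$, because ${\cal E}(0)\le{\cal E}(s)+ps/2$ and $\Psi(1,s)\le\Psi(1,0)$.

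By (\ref{immse}), the left-hand side of (\ref{down}) is ${\cal E}'(s)$. Integrating from $s\ge0$ to $s_1$ gives
\[
{\cal E}(s)-\Psi(1,s)\ge-\Psi(1,s_1)-o(p)\ge-p\,h\Bigl(\frac1{1+s_1}\Bigr)-o(p).
\]
The last step uses (\ref{envelope}). Since $h(0+)=0$, we may let $s_1\to\infty$. We conclude that
\begin{equation}\label{equal}
{\cal E}(s)=\Psi(1,s)+o(p)\qquad\mbox{for every }s\ge0 .
\end{equation}
At $s=0$ this is the formula for $\Phi_N$.

Let $Q(s)$ be the matrix $Q$ at the fixed point $V(1,s)$. By (\ref{equal}), the integral of $\mmse-\tr Q$ over any fixed interval $[0,s]$ is $o(p)$. The posterior of $w$ is a Gaussian of covariance $I/(1+s)$ restricted to a convex cone. Its covariance is at most $I$ by the Brascamp-Lieb inequality \cite{BL}, so $|\mmse'|\le p$ by (\ref{immse}). The function $p^{-1}\tr Q(s)$ is also uniformly Lipschitz, because $\log V(1,s)$ is. Letting $s\to0$ after $N\to\infty$ gives $\mmse(0)=\tr Q(0)+o(p)$. Finally,
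\[
\E|\E[w|y]|^2=p-\mmse(0),\qquad p-\tr Q(0)=\tr BR=\sum_\mu r(V_\mu^*).
\]
This proves the formula for $q_N$. \qed

\section{Examples}\label{sec4}

\subsection{Homogeneous patterns and the replica formula}

Suppose that the spectrum of $X^\T X$ converges to $\rho$, and let $\langle\cdots\rangle$ denote the average over $\rho$. For bounded $C$ we have $\langle\lambda\rangle=\alpha$, and $\rho$ gives mass at most $\alpha$ to $\lambda>0$. Consider the equation
\begin{equation}\label{rs}
\alpha\,r(V)=\Bigl\langle\frac{b(V)\lambda}{1+b(V)\lambda}\Bigr\rangle .
\end{equation}
The left-hand side increases strictly from zero. The right-hand side is positive and non-increasing. At $V=1$ it is at most $\alpha b/(1+b)=\alpha r$, by Jensen's inequality. So there is a unique solution $V_\rho\in(0,1]$. Put
\begin{equation}\label{rsphi}
\Phi_\rho=\frac12\bigl\langle\log(1+b(V_\rho)\lambda)\bigr\rangle+\alpha L(V_\rho),\qquad q_\rho=\alpha\,r(V_\rho).
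\end{equation}
These are the predictions of \cite{SK} for spherical weights. In the notation of that paper, $V=1-\widehat q_u$ and $b=1/\Lambda_u$.

\begin{theorem}\label{thm:hom}
Take spherical weights and diffuse patterns with limiting spectrum $\rho$. Then $\limsup\Phi_N\le\Phi_\rho$. If the patterns are homogeneous, then $\Phi_N\to\Phi_\rho$ and $q_N\to q_\rho$.
\end{theorem}

\begin{proof}
The bound follows from theorem \ref{thm:main} on evaluating $U$ at the constant vector $V_\rho$.

For homogeneous patterns, iterate (\ref{map}) with $t=1$ and $s=0$, starting from $V_\mu=1$. Suppose that $V$ is constant up to a negligible vector. By the resolvent identity, $R$ equals $C(I+bC)^{-1}$ for a bounded scalar $b\geq 0$, up to a negligible matrix. By polynomial approximation, its diagonal is constant up to a negligible vector. By (\ref{sm}), so is $V'$.

The iteration converges uniformly, so $V^*$ is a constant $\bar V_N\ge c$ plus a negligible vector. The identity $\sum_\mu r(V_\mu^*)=\tr BR$ shows that every limit point of $\bar V_N$ solves (\ref{rs}). Theorem \ref{thm:main} now gives both limits.
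\end{proof}

The ensemble of \cite{SK} is included when its spectrum is bounded. By concentration on the orthogonal group, all entries of $C^k-(p^{-1}\tr C^k)I$ then tend to zero uniformly, almost surely. This remains true after the rows are normalized, which does not change the labels.

\subsection{WBE sequences and optimality for spherical weights}

Let $\alpha>1$ and $\rho=\delta_\alpha$. Equation (\ref{rs}) becomes
\begin{equation}\label{optV}
\alpha\,r(V)+V(1-r(V))=1 .
\end{equation}
At its solution $V_{\rm opt}$, (\ref{rsphi}) reads
\begin{equation}\label{opt}
q_{\rm opt}=\alpha\,r(V_{\rm opt}),\qquad
\Phi_{\rm opt}=\alpha L(V_{\rm opt})-\frac12\log(1-q_{\rm opt}).
\end{equation}
This is the curve called ``presumed optimal'' in \cite{SK}.

\begin{theorem}\label{thm:wbe}
Take spherical weights and $\alpha>1$.

(a) Every incoherent WBE sequence satisfies $\Phi_N\to\Phi_{\rm opt}$ and $q_N\to q_{\rm opt}$.

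(b) All diffuse patterns satisfy $\limsup\Phi_N\le\Phi_{\rm opt}$. They satisfy $\Phi_N\to\Phi_{\rm opt}$ if and only if the spectrum of $X^\T X$ tends to $\delta_\alpha$.

(c) All homogeneous patterns satisfy $\limsup q_N\le q_{\rm opt}$.
\end{theorem}

\begin{proof}
Part (a) is theorem \ref{thm:hom}, since incoherent WBE sequences are homogeneous. For the other parts, pass to a subsequence with a limiting spectrum $\rho$.

(b) Evaluate $U$ at the constant vector $V_{\rm opt}$, and put $b=b(V_{\rm opt})$. Theorem \ref{thm:main} gives
\[
\limsup\Phi_N\le\Phi_{\rm opt}+\frac12\bigl[\langle\log(1+b\lambda)\rangle-\log(1+b\alpha)\bigr].
\]
By Jensen's inequality the bracket is negative unless $\rho=\delta_\alpha$. If $\rho=\delta_\alpha$, then $C^k-\alpha^{k-1}C$ is negligible for every $k$. Diffuse patterns are then homogeneous, and theorem \ref{thm:hom} applies.

(c) The right-hand side of (\ref{rs}) is at most $b\alpha/(1+b\alpha)$. Hence $V_\rho\le V_{\rm opt}$, and so $q_\rho\le q_{\rm opt}$.
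\end{proof}

Part (a) covers every sequence of real equiangular tight frames with $p/N\to\alpha>1$, such as the Paley frames at $\alpha=2$. It covers the union of the standard basis with a normalized Hadamard basis. It also covers block-diagonal repetitions of these frames, provided only that the block size tends to infinity. Thus patterns with, say, $O(\log\log N)$ non-zero components perform asymptotically as well as Haar patterns.

The second condition in (\ref{wbe}) cannot be dropped. A basis listed twice has $q_N\to2/\pi$. In contrast $q_{\rm opt}=1-V_{\rm opt}(1-r(V_{\rm opt}))>2/\pi$, because $V_{\rm opt}<1$.

\subsection{Binary weights}

Let $i(\hat q)$ and $m(\hat q)$ be the mutual information and the least mean squared error for a uniform sign observed in Gaussian noise at signal-to-noise ratio $\hat q$. Explicitly,
\begin{equation}\label{m}
m(\hat q)=2i'(\hat q)=\int\frac{Dx}{\cosh^2(\hat q+\sqrt{\hat q}\,x)}=e^{-\hat q/2}\int\frac{Dx}{\cosh(\sqrt{\hat q}\,x)} .
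\end{equation}
For $\alpha>1$ define
\[
V(\hat q)=\Bigl(\frac1{m(\hat q)}-\frac{\hat q}\alpha\Bigr)^{-1},\qquad
t(\hat q)=\frac{\hat q\,m(\hat q)}{\alpha\,r(V(\hat q))}.
\]
Since $(1/m)'\ge1$, the function $V(\hat q)$ decreases strictly from $V(0)=1$. Let $\hat q_*$ be the least solution of $t(\hat q)=1$. If there is none, put $\hat q_*=\infty$ and $m(\infty)=0$.

The equation $t(\hat q)=1$ is the saddle point condition of \cite{SK} for binary weights and the WBE spectrum. The corresponding free energy is
\[
\Phi_{\rm bin}(\alpha)=i(\hat q_*)+\alpha L(V(\hat q_*)).
\]

\begin{theorem}\label{thm:bin}
Take binary weights, $\alpha>1$, and an incoherent WBE sequence with $\sum_{\mu,k}X_{\mu k}^4=o(N)$.

(a) We have $\liminf q_N\ge1-m(\hat q_*)$. For any $\delta>0$, a limiting mean squared error of at most $m(\hat q_*)+\delta$ per weight is attained with a bounded number of multiplications by $X$ and $X^\T$.

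(b) If $\alpha\le1.12$, then $\hat q_*<\infty$ and $\liminf N^{-1}\Ent(w|y)\ge\log2-\Phi_{\rm bin}(\alpha)$.
\end{theorem}

\begin{proof}
Work on $n=N+p$ sites. By the hypotheses, the matrices
\[
\begin{pmatrix}a_1I&a_2X^\T\\ a_3X&a_4I+a_5C\end{pmatrix},
\]
with bounded scalars $a_j$, generate a diffuse algebra. In the iteration we write $\alpha$ for $p/N$, which does not affect the limits. Each source is supported on one of the two blocks. On the other block we put $f=0$ and pad the fields with fresh seeds.

Write $w=\sgn g^0$ for a seed $g^0$. Then $w-\sqrt{2/\pi}\,g^0$ is a source, and $z=Xw$ is a field. Show a fraction $t>0$ of the labels, as in section \ref{sec:est}. Start from $\omega=0$ and $V=1$; in this first step $e$ is a function of $(z,g)$ alone.

Given $(\omega,V)$, form $u=bz+e$ from (\ref{msg}), where $b=b_t(V)$. Put $\hat q=\alpha b$, $m=m(\hat q)$ and $V'=V(\hat q)$, and define
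\[
\hat w=\tanh(X^\T u),\qquad \omega'=V'(X\hat w/m-u).
\]
Here $X^\T u=\hat q\,w+\eta$ with $\eta=X^\T e$. The model of $\eta_k$ is $N(0,\hat q)$, independent of $g^0_k$. By (\ref{test}), $\hat w$ has error $m+o(1)$ per weight.

Let $F=(\hat w-w)/m-\eta$, which is a site-by-site function of $(g^0,\eta)$. Under the model law of that pair,
\[
\E F=\E F\eta=0,\qquad \E Fw=-1,\qquad \E F^2=1/m-\hat q .
\]
So $F$ is a multiple of $g^0$ plus a source. Direct substitution gives
\[
\omega'=z+V'\bigl[XF+(C-I)e\bigr],
\]
which is a field. In its model, $\omega'_\mu-z_\mu$ has covariance $-V'$ with $z_\mu$. Its variance is
\[
V'^2\,[\,1/m-\hat q+(\alpha-1)b\,]=V'.
\]
The model of $(z_\mu,\omega'_\mu,g_\mu)$ is therefore ${\cal N}_{V'}\otimes N(0,1)$ with $0<V'<1$, and the step can be repeated.

The scalar recursion $\hat q\mapsto\alpha b_t(V(\hat q))$ is non-decreasing and starts at $\hat q=0$. Its fixed points are the solutions of $t(\hat q)=t$. It converges to the least of them, or to infinity if there is none. Taking $t=1$ proves (a).

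For (b), we first show that $t(\hat q)$ has positive derivative on $(0,2.7]$. Put $a=\hat qm/\alpha$ and $\epsilon_m=-d\log m/d\log\hat q$. Then
\[
\frac{d\log t}{d\log\hat q}=1-\epsilon_m+\epsilon_r\frac{\epsilon_m-a}{1-a}.
\]
The last fraction is $-d\log V/d\log\hat q>0$. It is at least $\epsilon_m$ when $\epsilon_m\ge1$. So it suffices to prove $\epsilon_m(1-\epsilon_r)<1$. Equation (\ref{m}) yields
\begin{equation}\label{mbounds}
\frac{e^{-\hat q/2}}{\sqrt{1+\hat q}}\le m\le\frac{e^{-\hat q/2}}{(\pi\hat q)^{1/4}},\qquad
\epsilon_m\le\frac{\hat q}2+\frac{\hat q}{2(1+\hat q)} .
\end{equation}
The first two bounds follow from $\cosh x\le e^{x^2/2}$ and from the Cauchy-Schwarz inequality. The third follows from the integration by parts in lemma \ref{lem:scalar}, with $1/\cosh$ in place of $\psi$ and with $x\tanh x\le x^2$.

For $\hat q\le2.4$ we have $\epsilon_m<1.56<\pi/2$ and $1-\epsilon_r\le2/\pi$. For $2.4\le\hat q\le2.7$ we have $\epsilon_m<1.72$. In this range $m(2.4)<0.182$ gives $1/V>3$, so $\epsilon_r>0.44$ by (\ref{scalar}). In both cases $\epsilon_m(1-\epsilon_r)<1$.

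Next we show that $t(2.7)>1$. For $\hat q=2.7$ and $1<\alpha\le1.12$, (\ref{mbounds}) gives $0.324<a<1/2$. Since $1/V=(\hat q/\alpha)(1-a)/a$,
\[
a^2(1+\kappa\sigma^2)=(1-\kappa)a^2+\frac{\kappa\hat q}{\alpha}\,a(1-a)>0.41>\frac4{\pi^2}.
\]
By (\ref{scalar}), $a>r$. That is, $t(2.7)>1$.

The least solution $\hat q(t)$ is therefore continuous on $[0,1]$ and differentiable for $t>0$, with $\hat q(0)=0$ and $\hat q(1)=\hat q_*$. Along this curve the function
\[
i(\hat q)+\alpha\Bigl[t\,h(V)-\frac12\log(1+\hat qV/\alpha)\Bigr]
\]
is stationary in $\hat q$ and in $V$. Hence
\[
\Phi_{\rm bin}=\alpha\int_0^1h\bigl(V(\hat q(t))\bigr)\,dt .
\]
Integrating (\ref{coding}), without side information, gives $\limsup\Phi_N\le\Phi_{\rm bin}$. Since $\Ent(w|y)=N\log2-\Ent(y)$, this proves (b).
\end{proof}

By Fano's inequality, a positive bound in (b) rules out recovery of all but $o(N)$ of the weights. According to the numerical solution in \cite{SK}, the bound is positive for $\alpha<\alpha_c\simeq1.101$. Thus no WBE sequence satisfying the hypotheses achieves perfect learning before the threshold predicted for Haar patterns. Only the decimal value of $\alpha_c$ rests on numerical work. We do not prove the reverse entropy inequality, or that perfect learning begins at $\alpha_c$.

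\section{Summary}\label{sec5}

We have determined the mutual information and the teacher-student overlap of the spherical perceptron for every diffuse sequence of deterministic patterns. The replica formula of \cite{SK} is exact for homogeneous patterns, and bounds the mutual information from above for all diffuse ones. For $\alpha>1$, the WBE spectrum is the only maximizer of the mutual information in this class. Every WBE sequence with vanishing overlaps attains the maximum.

Two questions are not settled here. The first is whether patterns outside the diffuse class can carry more information than $\Phi_{\rm opt}$. The second is whether the entropy bound for binary weights is an equality for deterministic patterns. The replica equations predict a first-order transition in that case, and integrating the performance of an iterative estimator across such a transition does not give a matching bound.

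\begin{thebibliography}{99}
\bibitem{GT} Gy\"orgyi G and Tishby N 1990 {\em Neural Networks and Spin Glasses} ed W K Theumann and R K\"oberle (Singapore: World Scientific) p 3
\bibitem{BKMMZ} Barbier J, Krzakala F, Macris N, Miolane L and Zdeborov\'a L 2019 {\em Proc. Natl Acad. Sci. USA} {\bf 116} 5451
\bibitem{SK} Shinzato T and Kabashima Y 2008 Learning of correlated patterns by simple perceptrons {\em Preprint} arXiv:0809.1978
\bibitem{K08} Kabashima Y 2008 {\em J. Phys. Conf. Ser.} {\bf 95} 012001
\bibitem{Welch} Welch L R 1974 {\em IEEE Trans. Inf. Theory} {\bf 20} 397
\bibitem{MLKZ} Maillard A, Loureiro B, Krzakala F and Zdeborov\'a L 2020 Phase retrieval in high dimensions: statistical and computational phase transitions {\em Adv. Neural Inf. Process. Syst.} {\bf 33}
\bibitem{LFSW} Li Y, Fan Z, Sen S and Wu Y 2024 Random linear estimation with rotationally-invariant designs: asymptotics at high temperature {\em IEEE Trans. Inf. Theory} {\bf 70}
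\bibitem{OAI} OpenAI 2026 The spherical perceptron with bi-orthogonally invariant disorder {\em Preprint} github.com/openai/math
\bibitem{ZJVM} Zhang Y, Ji H C, Venkataramanan R and Mondelli M 2026 {\em Preprint} arXiv:2602.09240
\bibitem{MXM} Ma J, Xu J and Maleki A 2021 {\em Preprint} arXiv:2111.03237
\bibitem{HGMZ} Haikin M, Gavish M, Mixon D G and Zamir R 2021 {\em Preprint} arXiv:2108.12618
\bibitem{DLS} Dudeja R, Lu Y M and Sen S 2023 {\em Ann. Probab.} {\bf 51} 1616
\bibitem{WZF} Wang T, Zhong X and Fan Z 2024 {\em Ann. Appl. Probab.} {\bf 34} 3943
\bibitem{GJKP} Gorini N, Jones C, Kunisky D and Pesenti L 2026 Universality of first-order methods on random and deterministic matrices {\em Preprint}
\bibitem{DSL} Dudeja R, Sen S and Lu Y M 2024 Spectral universality in regularized linear regression with nearly deterministic sensing matrices {\em IEEE Trans. Inf. Theory} {\bf 70}
\bibitem{OW} Opper M and Winther O 2001 {\em Phys. Rev.} E {\bf 64} 056131
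\bibitem{Minka} Minka T P 2001 {\em Proc. 17th Conf. on Uncertainty in Artificial Intelligence} p 362
\bibitem{MP} Ma J and Ping L 2017 {\em IEEE Access} {\bf 5} 2020
\bibitem{SRF} Schniter P, Rangan S and Fletcher A K 2016 {\em Proc. 50th Asilomar Conf. on Signals, Systems and Computers} p 1525
\bibitem{MMU} M\'easson C, Montanari A and Urbanke R 2008 {\em IEEE Trans. Inf. Theory} {\bf 54} 5277
\bibitem{DAM} Deshpande Y, Abbe E and Montanari A 2017 {\em Inf. Inference} {\bf 6} 125
\bibitem{RP} Reeves G and Pfister H D 2019 {\em IEEE Trans. Inf. Theory} {\bf 65} 2252
\bibitem{ACDGM} Au B, C\'ebron G, Dahlqvist A, Gabriel F and Male C 2021 {\em Ann. Probab.} {\bf 49} 157
\bibitem{AF} Anderson G W and Farrell B 2014 {\em Adv. Math.} {\bf 255} 381
\bibitem{Chat} Chatterjee S 2009 {\em Probab. Theory Relat. Fields} {\bf 143} 1
\bibitem{NP} Nourdin I and Peccati G 2012 {\em Normal Approximations with Malliavin Calculus} (Cambridge: Cambridge University Press)
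\bibitem{GSV} Guo D, Shamai S and Verd\'u S 2005 {\em IEEE Trans. Inf. Theory} {\bf 51} 1261
\bibitem{PP} Payar\'o M and Palomar D P 2009 {\em IEEE Trans. Inf. Theory} {\bf 55} 3613
\bibitem{Pisier} Pisier G 1986 {\em Probability and Analysis} (Lecture Notes in Mathematics vol 1206) (Berlin: Springer) p 167
\bibitem{Owen} Owen D B 1956 {\em Ann. Math. Stat.} {\bf 27} 1075
\bibitem{BL} Brascamp H J and Lieb E H 1976 {\em J. Funct. Anal.} {\bf 22} 366
\end{thebibliography}

\end{document}
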